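# ON THE SUPEREFFICIENCY OF HIGH MOMENTS IN THE ALMOST SURE CENTRAL LIMIT THEOREM FOR STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithmic moment of order $2p$ of the optimally tuned Robbins–Monro algorithm converges almost surely to a Gaussian moment. We determine, up to absolute constants, by how much an arbitrary search procedure can lower this limit on a set of roots of Hausdorff dimension $d$. We treat scalar problems whose responses form a smooth exponential family, such as Gaussian regression and the estimation of quantiles. The best factor is of order $d\,[\sqrt p\,(1+d\log p)]^{d-1}$, uniformly in the integer $p\ge1$ and in $0<d\le1$. For fixed $d<1$, it therefore tends to zero like $(\sqrt p\log p)^{d-1}$. This order is attained by a recursive algorithm on an explicit set, with no loss in the limit at the other roots.

## 1. Introduction

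Let $(\xi_n)$ be independent copies of a centered variable with unit variance and moments of all orders, and put $W_n=(\xi_1+\dots+\xi_n)/\sqrt n$. According to the almost sure central limit theorem (ASCLT) of Brosamler [4], Schatte [20] and Lacey and Philipp [12], the values $W_k$, weighted by $1/k$, are asymptotically Gaussian along almost every path. Their moments converge too (Berkes *et al.* [3], Ibragimov and Lifshits [11], and Bercu [2] for martingales):

$$\lim_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\frac1k W_k^{2p}=g_p\stackrel{\text{def}}{=}\frac{(2p)!}{2^pp!}\quad\text{a.s.}\tag{1.1}$$

Cénac [5] proved the counterpart of (1.1) for stochastic approximation, extending the quadratic strong law of Pelletier [17] to every $p$. Consider a Robbins–Monro algorithm $(Z_n)$ with steps $\gamma_0/n$ and noise variance $\sigma^2$, converging to a root $\theta$ at which the slope is $H<0$. If $2\gamma_0|H|>1$, her theorem gives, under regularity and moment assumptions,

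$$\lim_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\frac1k\left[\sqrt k\,(Z_k-\theta)\right]^{2p}=g_p\left(\frac{\gamma_0^2\sigma^2}{2\gamma_0|H|-1}\right)^p\quad\text{a.s.}\tag{1.2}$$

The limit is smallest for $\gamma_0=1/|H|$, when it equals $g_p\Sigma^{2p}$ with $\Sigma=\sigma/|H|$.

We ask how far this constant can be lowered by an arbitrary procedure, free to choose its queries from all past responses. At one prescribed root it can be lowered to zero, as in Hodges' example, so the question must be asked for a set of roots. Under the assumptions of Section 2, we prove that the smallest factor attainable on a set of Hausdorff dimension $d$ lies between two absolute multiples of

$$\rho(p,d)\stackrel{\text{def}}{=}d\left[\sqrt p\,(1+d\log p)\right]^{d-1}.\tag{1.3}$$

High moments thus behave differently from the second one. On a set of dimension $0.99$, the constant of the quadratic strong law can only be improved by a bounded factor, whereas that of order $2p$ can be divided by any given number once $p$ is large.

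The reason is that $g_p$ comes from deviations of size $\sqrt{2p}+\mathcal O(1)$. Two possible roots $\theta,\theta'$ force a risk of order $g_p$ at time $k$ only when $\sqrt k\,|\theta-\theta'|=2\sqrt{2p}+\mathcal O(1)$. One has therefore to find how seldom a set of dimension $d$ can realize this critical distance. The logarithm in (1.3) comes from this geometric problem.

Almost sure efficiency among Robbins–Monro algorithms and their averages was studied by Pelletier [18]. For general estimators, the smallness of sets of superefficiency goes back to Le Cam [14]. Vovk [22] showed, by comparing two parameters at a suitable distance, that these sets are countable when tail exponents must be improved at all large times. For cumulated logarithmic or quadratic loss, lower bounds at almost every parameter are due to Rissanen [19] (see also Barron and Hengartner [1]), and Skouras and Dawid [21] gave pathwise results for quadratic prediction.

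The work closest to ours is that of Wu and Verdú [23], who related the quadratic Bayes risk in Gaussian noise to the dimension of the prior. It rests on the identity of Guo *et al.* [9] between mutual information and quadratic risk. Our case $p=1$ rests on the same identity and is included for comparison. Bayes risks of higher order were studied by Dytso *et al.* [7], who found the optimal rule for two-point priors. To our knowledge, their trade-off with dimension has not been determined, even in expectation.

Section 2 describes the model and states the lower bound and the matching example. Section 3 checks the assumptions for estimation problems considered in [5]. Section 4 contains the proofs.

## 2. Assumptions and main results

Let $(X_n)$ be independent and identically distributed (i.i.d.), and let $\Phi$ be a real measurable function. When the root is $\theta\in\mathbb R$, a query made at the point $z$ at time $n$ returns $\Phi(z-\theta,X_{n+1})$.

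**Definition 2.1.** A *procedure* is a sequence $T=(T_n)_{n\ge0}$ such that $T_n$ is a measurable function, not depending on $\theta$, of the responses

$$Y_{k+1}=\Phi(T_k-\theta,X_{k+1}),\qquad 0\le k<n,$$

and of a random seed independent of $(X_n)$. Its normalized moment of order $2p$ is

$$\mathcal M_n^{(p)}\stackrel{\text{def}}{=}\frac1{g_p\Sigma^{2p}\log n}\sum_{k=1}^n\frac1k\left[\sqrt k\,(T_k-\theta)\right]^{2p},\qquad \Sigma\stackrel{\text{def}}{=}\frac{\sigma}{|H|},$$

with $H$ and $\sigma$ defined below. We write $\mathbb P_\theta$ for probabilities when the root is $\theta$.

Put $h(x)=\mathbb E[\Phi(x,X_1)]$ and $\varepsilon_n(x)=\Phi(x,X_n)-h(x)$. We make three assumptions.

(A1) The function $h$ is $C^2$ with $h'$ and $h''$ bounded, $xh(x)<0$ for $x\ne0$, and $H=h'(0)<0$.

(A2) For every $q\ge1$, $\sup_x\mathbb E|\varepsilon_1(x)|^q<\infty$. Moreover $\sigma^2=\mathbb E[\varepsilon_1(0)^2]>0$ and $\mathbb E[(\varepsilon_1(x)-\varepsilon_1(0))^2]=\mathcal O(|x|)$.

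(A3) With respect to a fixed $\sigma$-finite measure, $\Phi(x,X_1)$ has density $y\mapsto\exp(\eta(x)y-\psi(x))$. Here $\eta$ is $C^3$, $\eta'''$ has at most polynomial growth, $\psi'=\eta'h$ and $\eta'(0)=H/\sigma^2$.

**Comments on the assumptions.** The last two relations in (A3) are the usual formulas for the mean and variance of an exponential family. They make $\Sigma^{-2}$ the Fisher information of a query at the root. Without such a condition, a nonlinear transformation of the responses could improve (1.2) at every root. A procedure may use full knowledge of $\Phi$ and of the law of $X_1$, and it is not required to converge.

Our first result is the lower bound. It covers improvements which occur only along a random subsequence and only with positive probability.

**Theorem 2.2.** *There is an absolute constant $c_*>0$ with the following property. Assume (A1) to (A3). For every integer $p\ge1$, every $0<d\le1$ and every procedure, the set*

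$$\left\{\theta\in\mathbb R:\ \mathbb P_\theta\left(\liminf_{n\to\infty}\mathcal M_n^{(p)}\le c_*\,\rho(p,d)\right)>0\right\}$$

*has Hausdorff dimension less than $d$.*

The second result shows that the order (1.3) is attained.

**Theorem 2.3.** *There is an absolute constant $C_*$ with the following property. Assume (A1) and (A2). For every integer $p\ge1$ and every $0<d\le1$, there are a compact set $E$ of Hausdorff dimension at least $d$ and a procedure such that, $\mathbb P_\theta$-almost surely,*

$$\limsup_{n\to\infty}\mathcal M_n^{(p)}\le C_*\,\rho(p,d)\quad\text{if }\theta\in E,\qquad\lim_{n\to\infty}\mathcal M_n^{(p)}=1\quad\text{if }\theta\notin E.$$

The procedure starts from $Z_0=T_0=0$ and is given by

$$Z_{n+1}=Z_n+\frac1{n+1}\left(T_n-Z_n+\frac{Y_{n+1}}{|H|}\right),\qquad T_n=\frac{\Sigma}{\sqrt n}\,a_n\!\left(\frac{\sqrt n\,Z_n}{\Sigma}\right)\quad(n\ge1),\tag{2.1}$$

where the $a_n$ are explicit bounded perturbations of the identity. For $a_n(x)=x$, this is the optimal Robbins–Monro algorithm, in the least squares form of Lai and Robbins [13]. For fixed $d<1$ and large $p$, the set $E/\Sigma$ consists of the numbers in $[0,1]$ whose digits in a base $B\approx d\sqrt p\log p$ are all less than $B^d$.

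For each $t>0$, $\rho(p,1-t/\log p)$ tends to $e^{-t/2}$ as $p\to\infty$. The two theorems therefore give the size of the sets on which a fixed gain is possible.

**Corollary 2.4.** *Assume (A1) to (A3), and let $0<\epsilon<c_*$. Let $d_p(\epsilon)$ be the supremum, over all procedures, of the Hausdorff dimension of the set of roots at which $\limsup_n\mathcal M_n^{(p)}\le\epsilon$ almost surely. Then*

$$2\log\frac{c_*}\epsilon\le\liminf_{p\to\infty}\,(1-d_p(\epsilon))\log p\le\limsup_{p\to\infty}\,(1-d_p(\epsilon))\log p\le2\log\frac{C_*}\epsilon.$$

**Remark 2.5.** The set and the procedure in Theorem 2.3 depend on $p$, $d$, $H$ and $\sigma$. We do not identify the best values of $c_*$ and $C_*$.

## 3. Examples of applications

### 3.1. Quantiles and translation parameter

Let $X_n$ have a $C^3$ distribution function $F$ with $F(0)=\delta$ and positive density $f$. Then $\theta$ is the quantile of order $\delta$ of $X_n+\theta$. The recursive quantile estimator uses the response

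$$\Phi(x,X)=\delta-\mathbb 1_{\{X\le x\}}.$$

Here $h=\delta-F$, $\eta=\log((1-F)/F)$ and $\psi=-\delta\log F-(1-\delta)\log(1-F)$. Assumptions (A1) to (A3) hold if $f$ and $f'$ are bounded and $\eta'''$ has polynomial growth, as for the Gaussian, logistic and Cauchy laws. Both theorems then apply, with $\Sigma^2=\delta(1-\delta)/f(0)^2$, to procedures based on these binary responses. For $f$ even and $\delta=1/2$, this is the translation model of [5].

### 3.2. Mean and regression with Gaussian noise

Let $\Phi(x,X)=h(x)+\sigma X$ with $X$ standard Gaussian. Suppose that $h$ satisfies (A1) and is $C^3$, with $h'''$ of polynomial growth. Then (A2) and (A3) hold with $\eta=h/\sigma^2$ and $\psi=h^2/(2\sigma^2)$.

For $h(x)=-x$, observing the responses amounts to observing an $\mathcal N(\theta,\sigma^2)$ sample. Theorem 2.2 then covers all estimators of the mean, and $Z_n$ in (2.1) is the sample mean.

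## 4. Proofs of Theorems 2.2 and 2.3

**Remark 4.1.** An increasing affine change of the variables $\theta$ and $T_n$ preserves the assumptions, the moments $\mathcal M_n^{(p)}$ and Hausdorff dimension. We may thus choose the origin and give $\Sigma$ any positive value.

Below, $c$ and $C$ denote positive absolute constants which may change from line to line. The symbols $\mathcal O$ and $o$ may depend on $p$ and on the other fixed data. The variable $G$ is standard Gaussian, with density $\phi$. We write

$$\langle\zeta_k\rangle_n=\frac1{\log n}\sum_{k=1}^n\frac{\zeta_k}k,\qquad N=\sqrt{2p},\qquad D(z)=z^{2p}e^{-z^2/2}.$$

The function $D$ is maximal at $N$, and Stirling's bounds give

$$D(N)\le g_p\le\sqrt2\,D(N)\le N^{2p}.\tag{4.1}$$

We use the strong law for locally square integrable martingales in the following form (see Duflo [6]): a martingale with predictable variation $\nu_n$ is almost surely $\mathcal O(1+\nu_n^{2/3})$. We also need a version of the covariance argument of [12] for varying test functions.

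**Lemma 4.2.** (i) *If $(\zeta_k)$ is uniformly bounded and $\mathbb E[\zeta_k\zeta_l]=\mathcal O(\sqrt{k/l})$ for $k\le l$, then $\langle\zeta_k\rangle_n\to0$ a.s.*

(ii) *Let $W_k=k^{-1/2}\sum_{i\le k}\xi_i$, with $\xi_i$ i.i.d., centered and of unit variance. Let $(f_k)$ be uniformly bounded Borel functions. Then $\langle f_k(W_k)-\mathbb Ef_k(G)\rangle_n\to0$ a.s. in each of the following cases:*

- *the $f_k$ are uniformly Lipschitz;*
- *$\xi_i=\sqrt{1-\tau^2}\,\xi_i'+\tau G_i$ with $0<\tau\le1$, where $(\xi_i')$ and $(G_i)$ are independent standardized i.i.d. sequences and $G_i$ is Gaussian.*

*Proof.* (i) One has $\mathbb E\langle\zeta_k\rangle_n^2=\mathcal O(1/\log n)$. The Borel–Cantelli lemma gives convergence along $n=\lceil e^{j^2}\rceil$, and boundedness fills the gaps.

(ii) In the first case, (i) applies to $f_k(W_k)-\mathbb Ef_k(W_k)$, since $W_l-\sqrt{k/l}\,W_k$ is independent of $W_k$. Moreover $\mathbb Ef_k(W_k)-\mathbb Ef_k(G)\to0$ by the central limit theorem.

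In the second case, define $W_k'$ from $(\xi_i')$ and set $\tilde f_k(z)=\mathbb Ef_k(\sqrt{1-\tau^2}z+\tau G)$. Gebelein's inequality [8] states that functions of two jointly Gaussian variables are, in absolute value, no more correlated than the variables themselves. Used conditionally on $(\xi_i')$, it shows that (i) applies to $f_k(W_k)-\tilde f_k(W_k')$. The $\tilde f_k$ are uniformly Lipschitz and $\mathbb E\tilde f_k(G)=\mathbb Ef_k(G)$, so the first case concludes. $\square$

A *rule* is a sequence of Borel maps $a_k:\mathbb R\to\mathbb R$ with $\sup_{k,x}|a_k(x)-x|<\infty$. Its *risk* is the uniformly bounded sequence of functions

$$R_k(\theta)=\mathbb E\left[\left(a_k(\sqrt k\,\theta+G)-\sqrt k\,\theta\right)^{2p}\right].$$

Theorem 2.2 follows from the next two propositions.

**Proposition 4.3.** *Assume (A1) to (A3) and $\Sigma^{2p}=2$. Let $\epsilon>0$ and let $\pi$ be a probability on $[0,1]$. Suppose that a procedure satisfies $\mathbb P_\theta(\liminf_n\mathcal M_n^{(p)}\le\epsilon)>0$ for $\pi$-almost every $\theta$. Then some rule satisfies $\liminf_n\langle R_k(\theta)\rangle_n\le3\epsilon g_p$ for $\pi$-almost every $\theta$.*

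**Proposition 4.4.** *There is an absolute constant $c_0>0$ with the following property. Fix $p\ge1$, $0<d<1$ and a rule. For $n$ large enough, every $n^{-1/2}$-separated set $\Lambda\subset[0,1]$ with $|\Lambda|\ge n^{d/2}$ contains a point $\theta$ such that $\langle R_k(\theta)\rangle_n\ge c_0\,\rho(p,d)\,g_p$.*

*Proof of Theorem 2.2.* Take $c_*=c_0/8$ and $\Sigma^{2p}=2$. Choose $d'<d$ with $\rho(p,d')\ge\rho(p,d)/2$. The set in the theorem is Borel by Fubini's theorem. Suppose that its dimension is at least $d$. After a translation, Frostman's lemma [15] provides a probability $\pi$, carried by its intersection with $[0,1]$, which vanishes on all sets of dimension at most $d'$.

Apply Proposition 4.3 with $\epsilon=c_*\rho(p,d)$, so that $3\epsilon<c_0\rho(p,d')$. Since $R_k\ge0$, the lower limit is unchanged along powers of two. Hence $\pi$-almost every $\theta$ belongs to infinitely many of the sets

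$$A_j=\left\{\theta\in[0,1]:\langle R_k(\theta)\rangle_{2^j}<c_0\,\rho(p,d')\,g_p\right\}.$$

By Proposition 4.4, for $j$ large, a maximal $2^{-j/2}$-separated subset of $A_j$ has fewer than $2^{jd'/2}$ points. So $A_j$ is covered by that many intervals of length $2^{1-j/2}$. It follows that $\limsup_jA_j$ has dimension at most $d'$, a contradiction. $\square$

### 4.1. Proof of Proposition 4.3

#### 4.1.1. Expansion of the likelihood

Under $\mathbb P_\theta$, put $x_i=T_i-\theta$, $\varepsilon_{i+1}=\varepsilon_{i+1}(x_i)$ and $\xi_i=\varepsilon_i(0)/\sigma$. Call the time $k$ *good* if $\sum_{i<k}x_i^2\le(\log k)^2$. At such a time, $\max_{i<k}|x_i|\le\log k$ and $\sum_{i<k}|x_i|\le\sqrt k\log k$. We write $\tilde{\mathcal O}$ for almost sure bounds which hold along good times, up to powers of $\log k$.

Let $|u|\le k^{-1/2}\log k$. By (A3), the log-likelihood ratio of $\theta+u$ to $\theta$, based on $Y_1,\dots,Y_k$, is

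$$-\sum_{i<k}\int_0^u\eta'(x_i-v)\left[\varepsilon_{i+1}+h(x_i)-h(x_i-v)\right]dv.$$

Since $\sum_{i<k}|\varepsilon_{i+1}|=\mathcal O(k)$ a.s., Taylor's formula turns this into

$$-u\sum_{i<k}\eta'(x_i)\varepsilon_{i+1}+\frac{u^2}2\sum_{i<k}\eta''(x_i)\varepsilon_{i+1}-\frac{u^2}2\sum_{i<k}\eta'(x_i)h'(x_i)+\tilde{\mathcal O}(k^{-1/2}).$$

By (A2), the martingale $\sum_{i<k}[\eta'(x_i)\varepsilon_{i+1}-\eta'(0)\varepsilon_{i+1}(0)]$ has predictable variation $\tilde{\mathcal O}(k^{1/2})$. The first sum is therefore $-\Sigma^{-1}\sum_{i\le k}\xi_i+\tilde{\mathcal O}(k^{1/3})$. Similarly, the second sum is $\tilde{\mathcal O}(k^{2/3})$. The third is $k\Sigma^{-2}+\tilde{\mathcal O}(k^{1/2})$.

We now add observations $Y_i'=\theta+G_i/\tau$, which the procedure ignores. Here $\tau^2=1-\Sigma^{-2}>0$ and the $G_i$ are standard Gaussian, independent of each other and of everything else. Put $W_k=k^{-1/2}\sum_{i\le k}(\xi_i/\Sigma+\tau G_i)$. Almost surely, along good times, the log-likelihood ratio of all the observations is

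$$u\sqrt k\,W_k-ku^2/2+o(1),\qquad\text{uniformly in }|u|\le k^{-1/2}\log k.\tag{4.2}$$

#### 4.1.2. The posterior distribution

Draw $\theta$ according to $\pi$. Let $\mathcal G_k$ be generated by the seed and by $(Y_i,Y_i')_{i\le k}$, and let $\Pi_k$ be the conditional law of $\theta$ given $\mathcal G_k$. Let $\pi_k^z(dt)$ be the probability proportional to $\phi(z-\sqrt k\,t)\pi(dt)$, and put $z_k=\sqrt k\,\theta+W_k$. We claim that

$$\|\Pi_k-\pi_k^{z_k}\|_{TV}\to0\quad\text{a.s. along good times.}\tag{4.3}$$

Let $I_k=\{t:|t-\theta|\le k^{-1/2}\log k\}$. By (4.2), the two densities are proportional on $I_k$ up to a factor $1+o(1)$. It suffices to show that both measures of $I_k$ tend to one.

Let $\bar Y_k'$ be the mean of $Y_1',\dots,Y_k'$. The probabilities of the events $|\bar Y_k'-\theta|>\frac12k^{-1/2}\log k$ are summable. Almost surely, these events occur finitely often and their conditional probabilities given $\mathcal G_k$ tend to zero. Hence $\Pi_k(I_k)\to1$.

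The set of $\theta$ with $\pi([\theta-k^{-1/2},\theta+k^{-1/2}])<k^{-2}$ has measure $\mathcal O(k^{-3/2})$. Thus, almost surely for $k$ large,

$$\pi_k^{z_k}(I_k^c)\le k^2\,\frac{\phi(\log k-|W_k|)}{\phi(1+|W_k|)}.$$

This tends to zero by the law of the iterated logarithm, which proves (4.3).

#### 4.1.3. Comparison with a Bayes rule

Choose $A$ with $\mathbb E[(2G)^{2p}\mathbb 1_{\{|G|>A\}}]\le\epsilon g_p$, and set $\ell(x)=\min(|x|,2A)^{2p}$. Define

$$\zeta_k=\ell(\sqrt k(T_k-\theta))-\int\ell(\sqrt k(T_k-t))\,\Pi_k(dt).$$

For $l\ge k$, replacing $\theta$ by $\bar Y_l'$ makes $\zeta_k$ measurable with respect to $\mathcal G_l$, and changes it by $\mathcal O(\sqrt{k/l})$ in $L^1$. Since $\mathbb E[\zeta_l|\mathcal G_l]=0$, Lemma 4.2(i) yields

$$\langle\zeta_k\rangle_n\to0\quad\text{a.s.}\tag{4.4}$$

Let $f_k(z)=\min_a\int\ell(a-\sqrt k\,t)\,\pi_k^z(dt)$, and let $a_k^0(z)$ be the smallest minimizer in $[0,\sqrt k]$. Both functions are Borel.

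On the event $\liminf_n\mathcal M_n^{(p)}\le\epsilon$, take a subsequence along which $\mathcal M_n^{(p)}\le\epsilon+o(1)$. As $kx_k^2\le1+(kx_k^2)^p$, one has $\sum_{k\le n}x_k^2=\mathcal O(\log n)$ along it. The times $k\le n$ which are not good then satisfy $\log k=\mathcal O(\sqrt{\log n})$, so their logarithmic weight is negligible. From (4.3) and (4.4), we get $\liminf_n\langle f_k(z_k)\rangle_n\le2\epsilon g_p$ almost surely on this event.

For $\pi$-almost every $\theta$, the event has positive probability. Lemma 4.2(ii) then gives

$$\liminf_{n\to\infty}\left\langle\mathbb Ef_k(\sqrt k\,\theta+G)\right\rangle_n\le2\epsilon g_p,\tag{4.5}$$

the expectation being over $G$ only.

Next, consider the experiment in which $\theta$ has law $\pi$ and only the variables $\theta+G_i$ are observed. Its posterior is exactly $\pi_k^z$, with $z$ equal to $\sqrt k$ times the sample mean. The proof of (4.4) applies to the estimator $a_k^0(z)/\sqrt k$. Together with Lemma 4.2(ii) for $\tau=1$, it shows that, for $\pi$-almost every $\theta$,

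$$\left\langle\mathbb E\,\ell\big(a_k^0(\sqrt k\,\theta+G)-\sqrt k\,\theta\big)-\mathbb Ef_k(\sqrt k\,\theta+G)\right\rangle_n\to0.\tag{4.6}$$

Finally, let $a_k(z)$ be the projection of $a_k^0(z)$ onto $[z-A,z+A]$. When $|G|\le A$, the error of $a_k$ is at most $2A$ and at most that of $a_k^0$. Otherwise it is at most $2|G|$. By (4.5), (4.6) and the choice of $A$, the rule $(a_k)$ has the required property. $\square$

### 4.2. Proof of Proposition 4.4

Let $\pi$ be uniform on $\Lambda$, and put

$$\bar R_k=\int R_k\,d\pi,\qquad\beta=\langle\bar R_k\rangle_n/g_p.$$

It suffices to prove $\beta\ge c\,\rho(p,d)-o(1)$. All the terms $o(1)$ below are uniform in $\Lambda$.

#### 4.2.1. Case $p=1$

Let $\theta$ have law $\pi$, and let $\mathrm{mmse}(t)$ be the minimal mean square error in estimating $\theta$ from $\sqrt t\,\theta+G$. This function is nonincreasing and bounded by one, and $\mathrm{mmse}(k)\le\bar R_k/k$. By [9], the mutual information between $\theta$ and $\sqrt n\,\theta+G$ equals $\frac12\int_0^n\mathrm{mmse}(t)\,dt$.

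By separation, the density of $\sqrt n\,\theta+G$ is at most $C/|\Lambda|$. The information is therefore at least $\log|\Lambda|-C$, and $\beta\ge d-o(1)$.

From now on $p\ge2$, so that $N\ge2$.

#### 4.2.2. Two possible roots

**Lemma 4.5.** *Let $b=\sqrt k\,|\theta-\theta'|/2$, $w\ge w'>0$ and $\lambda=\log(w/w')$. Then*

$$wR_k(\theta)+w'R_k(\theta')\ge\begin{cases}c\,g_p\,w'e^{\min(\lambda,N)/2}&\text{if }|b-N|\le1,\\[2pt] w'b^{2p}/2&\text{if }2b^2\le\lambda.\end{cases}$$

*Proof.* After a translation and a reflection, the left side is

$$\int\left[U(x)(a(x)-b)^{2p}+U'(x)(a(x)+b)^{2p}\right]dx$$

for some function $a$, with $U(x)=w\phi(x-b)$ and $U'(x)=w'\phi(x+b)$. Note that $\log(U/U')=\lambda+2bx$.

If $2b^2\le\lambda$, then $U\ge U'$ for $x\ge-b$. There the integrand is at least $U'b^{2p}$, which gives the second bound.

For the first bound we may decrease $w$, and so assume $\lambda\le N$. Put $q=2p-1$. By Hölder's inequality applied to $2b\le|a-b|+|a+b|$, the integrand is at least

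$$(2b)^{2p}\left(U^{-1/q}+U'^{-1/q}\right)^{-q}=2\sqrt{ww'}\,D(b)\,\phi(x)\left[\cosh\frac{\lambda+2bx}{2q}\right]^{-q}.$$

For $|x|\le1$, one has $|\lambda+2bx|\le4N$. As $\cosh y\le e^{y^2/2}$, the last factor is at least $e^{-8/3}$. Also $(\log D)'(N)=0$ and $(\log D)''\ge-5$ on $[N-1,N+1]$, so $D(b)\ge cg_p$ by (4.1). Integrating over $|x|\le1$ ends the proof. $\square$

#### 4.2.3. Summation over critical pairs

We use randomly shifted dyadic partitions, as in Nazarov *et al.* [16], and averages of entropy over scales, as in Hochman and Shmerkin [10].

Define the integers $m$ and $J$ by $2N\le2^m<4N$ and $J=\lceil\frac12\log_2n\rceil$. For $\omega\in[0,1)$ and $l\ge0$, let $\mathcal P_l$ be the partition of $\mathbb R$ into the cells $\omega+[i2^{-l},(i+1)2^{-l})$. A cell of $\mathcal P_J$ contains at most one point of $\Lambda$.

A *critical pair* of level $l$ consists of two cells $I,I'\in\mathcal P_l$ of positive mass such that

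$$I'=I+\Delta,\qquad\Delta=s2^{-l},\qquad2^{m+1}\le s<2^{m+2}.$$

We denote its two masses by $w\ge w'$ and put $\lambda=\log(w/w')$. A point belongs to at most $16N$ critical pairs of each level. The distance between a point of $I$ and a point of $I'$ differs from $\Delta$ by at most $\Delta/(4N)$. In particular $\frac89n^{-1/2}\le\Delta\le\frac87$, and only $J+\mathcal O(1)$ levels occur.

Consider the two functions

$$\Psi_1(w,w')=\sqrt{ww'},\qquad\Psi_2(w,w')=w\log_2\frac{w+w'}w+w'\log_2\frac{w+w'}{w'}.$$

**Lemma 4.6.** *For every $\omega$, the sums over all critical pairs satisfy*

$$\sum\Psi_1(w,w')\le CN\left(\beta+e^{-N/2}+o(1)\right)J,\qquad\sum\Psi_2(w,w')\le CN(\beta+o(1))J.$$

*Proof.* Assign to a critical pair the times $k$ with $|\sqrt k\,\Delta-2N|\le1$. They satisfy $k=\mathcal O(n)$, and the sum of their reciprocals is at least $c/N$. At these times, $|b-N|\le1$ for any two points taken in $I$ and $I'$. Averaging Lemma 4.5 over these points gives

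$$w'e^{\min(\lambda,N)/2}\le\frac{CN}{g_p}\sum_{k\text{ assigned}}\frac1k\int_{I\cup I'}R_k\,d\pi.$$

A given $k$ confines $\Delta$ to an interval whose endpoints have ratio $1+2/(2N-1)$. This leaves at most two levels, and at most $C$ values of $s$ at each. So each point belongs to at most $C$ pairs to which $k$ is assigned. Since the risks are bounded, summation yields

$$\sum w'e^{\min(\lambda,N)/2}\le CN(\beta+o(1))J.\tag{4.7}$$

Now $\Psi_1\le w'e^{\min(\lambda,N)/2}+we^{-N/2}$, and the masses $w$ sum to at most $16N$ at each level. This proves the first inequality.

Next, $\Psi_2\le Cw'(1+\lambda)$. If $\lambda\le100N^2$, then $1+\lambda\le Ce^{\min(\lambda,N)/2}$, so these pairs are covered by (4.7).

To a pair with $\lambda>100N^2$, assign instead the times $k$ with $\sqrt\lambda/2\le\sqrt k\,\Delta\le\sqrt\lambda$. Their reciprocals sum to at least $c$, and $k=\mathcal O(n\log n)$ because $\lambda\le\log|\Lambda|$. At these times, $\lambda/25\le b^2\le\lambda/2$. By (4.1),

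$$(\lambda/25)^p\ge\lambda^{3/2}\,4^pN^{2p}(10N)^{-3}\ge c\,g_p\lambda^{3/2}.$$

The second bound of Lemma 4.5 thus gives

$$w'\lambda\le\frac C{g_p\sqrt\lambda}\sum_{k\text{ assigned}}\frac1k\int_{I\cup I'}R_k\,d\pi.$$

Fix $k$ and a point, and consider the pairs which contain the point and to which $k$ is assigned. There are at most $16N$ of level $l$, and they have $\sqrt\lambda$ within a factor $4$ of $\sqrt k\,2^{m+1-l}$. Since $\lambda\ge1$, the sum of $\lambda^{-1/2}$ over all these pairs is at most $CN$. The times between $n$ and $\mathcal O(n\log n)$ have reciprocals summing to $o(J)$, and the second inequality follows. $\square$

Write $Q_0,Q_1$ for the halves of a cell $Q$. For $\Psi=\Psi_1$ or $\Psi_2$, put

$$\Gamma(\Psi)=\sum_{j\ge0}\ \sum_{Q\in\mathcal P_j}\ \sum_{\substack{I,I'\in\mathcal P_{j+m+1}\\ I\subset Q_0,\ I'\subset Q_1}}\Psi(\pi(I),\pi(I')).$$

We claim that, for $\omega$ uniform on $[0,1)$,

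$$\mathbb E_\omega\Gamma(\Psi)\le4\,\mathbb E_\omega\sum_{\text{critical pairs}}\Psi(w,w').\tag{4.8}$$

Both functions are concave in each variable and vanish when either variable does, so they are subadditive in each variable. Splitting a pair of cells into the four pairs of their halves can therefore only increase the sum. Each pair in $\Gamma(\Psi)$ has offset $s<2^{m+1}$, and a splitting changes $s$ into $2s-1$, $2s$ or $2s+1$. Split repeatedly, discarding pairs with a cell of zero mass, until every pair is critical. This terminates because $\Lambda$ is finite.

The term of index $j$ is thus bounded by the sum over the critical pairs of levels $l\ge j+m+2$ which are separated by $\mathcal P_{j+1}$. Given $\omega$ modulo $2^{-l}$, which determines $\mathcal P_l$, such a pair is separated with probability at most $s2^{j+1-l}\le2^{j+m+3-l}$. Summing over $j\le l-m-2$ proves (4.8).

Let $\mathcal E_j$ be the entropy of $\pi$ on $\mathcal P_j$, in bits. Then

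$$\mathcal E_j\le j+1\ \text{ for all }j,\qquad\mathcal E_j=\log_2|\Lambda|\ge d(J-1)\ \text{ for }j\ge J.\tag{4.9}$$

The chain rule and subadditivity give $\mathcal E_J-\mathcal E_0\le\Gamma(\Psi_2)$. From (4.8) and Lemma 4.6, we obtain a first lower bound,

$$d\le CN\beta+o(1).\tag{4.10}$$

In the same way, since $Ne^{-N/2}\le C/m$, we can fix $\omega$ such that

$$K\stackrel{\text{def}}{=}\frac1m+\frac{\Gamma(\Psi_1)}J\le\frac Cm+CN\beta+o(1).\tag{4.11}$$

#### 4.2.4. An entropy inequality on the dyadic tree

The next lemma produces the logarithm in (1.3).

**Lemma 4.7.** *For $n$ large enough, $K\ge c\,2^{dm}m^{d-1}$.*

*Proof.* For $Q\in\mathcal P_j$, put

$$S(Q)=\sum_{I\in\mathcal P_{j+m},\ I\subset Q}\sqrt{\pi(I)},\qquad K_j=\sum_{Q\in\mathcal P_j}S(Q_0)S(Q_1).$$

Then $\Gamma(\Psi_1)=\sum_jK_j$, with $K_j=0$ for $j\ge J$, and

$$S(Q)\le S(Q_0)+S(Q_1)\le\sqrt2\,S(Q).\tag{4.12}$$

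Let $\mathbf E$ denote expectation when $j$ is uniform on $\{0,\dots,J-1\}$ and $Q\in\mathcal P_j$ is chosen with probability $\pi(Q)$. Label the halves so that $S(Q_0)\le S(Q_1)$. Define

$$x=x(Q)=\log_2\frac{S(Q)^2}{K\pi(Q)},\qquad y=\frac{S(Q_0)S(Q_1)}{K\pi(Q)},\qquad\alpha_i=\frac{\pi(Q_i)}{\pi(Q)},\qquad x_i=x(Q_i),$$

and, with $V(t)=\min(t,0)^2$,

$$\mathcal H=\sum_{i=0}^1\alpha_i\log_2\frac1{\alpha_i}\le1,\qquad\mathcal V=\sum_{i=0}^1\alpha_iV(x_i)-V(x).$$

Terms with $\alpha_i=0$ are omitted. We first check that

$$\mathbf Ey\le1,\quad\mathbf E\mathcal H\ge d-o(1),\quad\mathbf E\mathcal V=o(1),\quad\mathbf E2^x\le2m,\quad\mathbf Ex\ge dm-\log_2K-o(1).\tag{4.13}$$

The first relation follows from the definition of $K$, and the second from (4.9). For the third, note that $1\le S(Q)^2/\pi(Q)\le2^m$ and $1/m\le K\le1+2^m$. So $x$ is bounded independently of $n$, and the sum defining $\mathbf E\mathcal V$ telescopes.

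For the fourth, expand $S(Q)^2$ and group the pairs of distinct cells according to their last common ancestor. Refining cells can only increase sums of square roots, so

$$\sum_{Q\in\mathcal P_j}S(Q)^2\le1+2\sum_{i=j}^{j+m-1}K_i.$$

The average of the right side over $j$ is at most $2mK$.

For the fifth, Jensen's inequality bounds the entropy of a probability vector $(\mu_i)$ by $2\log_2\sum_i\sqrt{\mu_i}$. Hence, by (4.9),

$$\mathbf Ex+\log_2K\ge\frac1J\sum_{j<J}(\mathcal E_{j+m}-\mathcal E_j)\ge dm-o(1).$$

We now prove the pointwise inequality

$$x-(1-\mathcal H)\log_2m\le\frac{2^x}m+4y+\frac{\mathcal V}4+C.\tag{4.14}$$

*Case 1: $x\le0$.* By (4.12), $x_i\le x+1+\log_2(1/\alpha_i)$. Since $V$ is convex and $V'(x)=2x\le0$, we get $\mathcal V\ge2x(1+\mathcal H)\ge4x$. This implies (4.14).

*Case 2: $x>0$.* Here $\mathcal V\ge0$. The left side of (4.14) equals

$$(1-\mathcal H)(x-\log_2m)+\mathcal Hx\le 2^x/m+\mathcal Hx.$$

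If $\alpha_0=0$, then $\mathcal H=0$ and we are done. Otherwise, $S(Q_1)\ge S(Q)/2$ gives $y\ge\frac12\sqrt{\alpha_0}\,2^{(x+x_0)/2}$. As $\log_2(2y)\le2y$, it follows that

$$x\le4y+\log_2(1/\alpha_0)+\sqrt{V(x_0)}.$$

Consequently

$$\mathcal Hx\le4y+\mathcal H\log_2\frac1{\alpha_0}+\frac{\mathcal H^2}{\alpha_0}+\frac{\alpha_0V(x_0)}4.$$

The two middle terms are bounded functions of $\alpha_0\in(0,1]$, and $\alpha_0V(x_0)\le\mathcal V$. This proves (4.14).

Taking expectations in (4.14) and using (4.13), we find

$$dm-\log_2K-(1-d)\log_2m\le C+o(1),$$

which proves the lemma. $\square$

We can now finish the proof of Proposition 4.4. If $dm\le1$, then $N^d\le2$ and $\rho(p,d)\le Cd/N$, so (4.10) suffices.

If $dm>1$, then $1/m<d$, and (4.10) and (4.11) give $K\le CN\beta+o(1)$. Since $m\le C\log p$, Lemma 4.7 leads to

$$\beta\ge c\,(\sqrt p\log p)^{d-1}-o(1).$$

It remains to observe that $\rho(p,d)\le d^d(\sqrt p\log p)^{d-1}$. $\square$

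### 4.3. Proof of Theorem 2.3

We take $\Sigma=1$.

#### 4.3.1. Sets which avoid the critical distance

**Lemma 4.8.** *Let $u\ge0$, and let $\Lambda$ be a nonempty compact set such that $D(|t-t'|/2)\le e^{-u}D(N)$ for all $t,t'\in\Lambda$. Define*

$$r(z)=N\exp\left(\frac{z^2-N^2-2u}{2N^2}\right),\qquad v(z)=(z-r(z))_+,$$

$$a(x)=x+\max_{t\in\Lambda}v(t-x)-\max_{t\in\Lambda}v(x-t).$$

*Then $|a(x)-x|\le u/N$, and $\mathbb E[(a(t+G)-t)^{2p}]\le4e^{-u/2}g_p$ for every $t\in\Lambda$.*

*Proof.* The inequality $e^y\ge1+y$ gives

$$r(z)\ge z+\frac{(z-N)^2-2u}{2N}.\tag{4.15}$$

So $0\le v\le u/N$, which proves the first assertion.

By construction, $r(z)^{2p}e^{-z^2/2}=e^{-u}D(N)$. The assumption thus means that $r(b)\ge b$ whenever $b=|t-t'|/2$ with $t,t'\in\Lambda$. Since $r$ is even and convex,

$$r(x-t)+r(x-t')\ge2r(b)\ge|t-t'|.$$

For fixed $x$, the intervals $[t-r(x-t),t+r(x-t)]$, $t\in\Lambda$, therefore intersect pairwise. Their intersection is then nonempty, and $a(x)$ is the projection of $x$ onto it. Hence

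$$|a(t+z)-t|\le\min\left(r(z),\,|z|+u/N\right).$$

Using $y^{2p}\le N^{2p}e^{N(y-N)}$ for $y\ge0$, we deduce

$$(a(t+z)-t)^{2p}e^{-z^2/2}\le D(N)\min\left(e^{-u},\,e^{u-(|z|-N)^2/2}\right)\le D(N)\,e^{-u/2-(|z|-N)^2/8}.$$

The last step takes the geometric mean with weights $3/4$ and $1/4$. Integration and (4.1) conclude. $\square$

#### 4.3.2. Choice of the set

Put

$$A=\sqrt p\,(1+d\log p),\qquad B=\left\lceil\max(2^{1/d},A)\right\rceil,\qquad L=\lceil B^d\rceil,$$

so that $\rho(p,d)=dA^{d-1}$ and $2\le L\le2B^d$.

If $L>B/2$, then $B^{d-1}>1/4$. This forces $A^{d-1}>1/4$ and $d>1/3$, so $\rho(p,d)>1/12$. In that case we take $E=[0,1]$ and $a_k(x)=x$.

Suppose now that $L\le B/2$, and let

$$E=\left\{\sum_{i\ge1}q_iB^{-i}:\ q_i\in\{0,\dots,L-1\}\right\}.$$

This self-similar set has dimension $\log L/\log B\ge d$ (see [15]). Consider the first digit at which two distinct points of $E$ differ. It shows that the logarithm of their distance belongs to

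$$\mathcal Y=\bigcup_{q=1}^{L-1}\left(\mathcal Y_q+\mathbb Z\log B\right),\qquad\mathcal Y_q=\left[\log(q-L/B),\,\log(q+L/B)\right].$$

The length of $\mathcal Y_q$ is at most $4L/(qB)$. Define

$$\kappa(s)=\sqrt{\frac{D(Ne^s)}{D(N)}}=\exp\left(-\frac p2\left(e^{2s}-1-2s\right)\right),\qquad\chi(s)=\sup_{y\in\mathcal Y}\kappa(s+y).$$

The function $\kappa$ is Lipschitz and unimodal with maximum one. In terms of Euler's Gamma function, its integral is $\frac12(2e/p)^{p/2}\Gamma(p/2)\le C/\sqrt p$.

The function $\chi$ is Lipschitz, positive and periodic with period $\log B$. Its mean $\bar\chi$ over a period satisfies

$$\bar\chi\le\frac1{\log B}\sum_{q=1}^{L-1}\left(|\mathcal Y_q|+\int\kappa\right)\le CL\left(\frac{\log L}{B\log B}+\frac1{\sqrt p\log B}\right).$$

Our choices give $L\le8A^d$, $\log L\le2d\log B$, $B\ge A$ and $\log B\ge(1+d\log p)/(4d)$. Therefore $\bar\chi\le CdA^{d-1}$.

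Let $\chi_k=\chi(\log(\sqrt k/(2N)))$. Lemma 4.8 applies with $\Lambda=\sqrt k\,E$ and $u=-2\log\chi_k$; call $a_k$ the resulting map. These values of $u$ are bounded. By (4.15), the corresponding functions $v$ vanish outside a fixed bounded interval and are uniformly Lipschitz. Hence $(a_k)$ is a uniformly Lipschitz rule.

For $\theta\in E$, one has $R_k(\theta)\le4g_p\chi_k$, and $\langle\chi_k\rangle_n\to\bar\chi$. For $\theta\notin E$ and fixed $z$, one has $a_k(\sqrt k\,\theta+z)=\sqrt k\,\theta+z$ for $k$ large, and dominated convergence applies. Whether or not $L\le B/2$, we have found a uniformly Lipschitz rule such that

$$\limsup_{n\to\infty}\langle R_k(\theta)\rangle_n\le C\rho(p,d)\,g_p\quad(\theta\in E),\qquad R_k(\theta)\to g_p\quad(\theta\notin E).\tag{4.16}$$

#### 4.3.3. Analysis of the algorithm

Run (2.1) with this rule. Put $z_k=Z_k-\theta$ and $x_k=T_k-\theta$, and let $(\mathcal F_k)$ be the natural filtration of $(X_k)$. Since $x_k-z_k=\mathcal O(k^{-1/2})$ and $h$ is Lipschitz, one has, with deterministic constants,

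$$\mathbb E[z_{k+1}^2|\mathcal F_k]\le\left(1+\mathcal O(k^{-2})\right)z_k^2+\frac2{k+1}\left[\frac{z_kh(z_k)}{|H|}+\mathcal O\!\left(\frac{|z_k|}{\sqrt k}\right)\right]+\mathcal O(k^{-2}).\tag{4.17}$$

We use the Robbins–Siegmund theorem (see [6]). If nonnegative adapted sequences satisfy $\mathbb E[U_{k+1}|\mathcal F_k]\le(1+\alpha_k)U_k+\alpha_k'-\alpha_k''$ and $\sum(\alpha_k+\alpha_k')<\infty$ a.s., then $U_k$ converges and $\sum\alpha_k''<\infty$ a.s.

As $2|z_k|\le1+z_k^2$, it shows that $z_k^2$ converges and $\sum|z_kh(z_k)|/k<\infty$. By (A1), $z_k\to0$ a.s. The bracket in (4.17) is then eventually at most $-z_k^2/2+\mathcal O(1/k)$. A second application, to $U_k=k^{2/3}z_k^2$, shows that $z_k$ and $x_k$ are $\mathcal O(k^{-1/3})$ a.s.

Summing (2.1) gives

$$kz_k=\sum_{i<k}\left(x_i+\frac{h(x_i)}{|H|}\right)+\sum_{i<k}\frac{\varepsilon_{i+1}(x_i)-\varepsilon_{i+1}(0)}{|H|}+\sum_{i\le k}\frac{\varepsilon_i(0)}{|H|}.$$

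The terms of the first sum are $\mathcal O(x_i^2)$, so this sum is $\mathcal O(k^{1/3})$. The second sum is a martingale with predictable variation $\mathcal O(k^{2/3})$, so it is $\mathcal O(k^{4/9})$. Since $|H|=\sigma$, we obtain $\sqrt k\,z_k=W_k+o(1)$ a.s., where $W_k$ is built from $\xi_i=\varepsilon_i(0)/\sigma$.

Finally, $(\sqrt k\,x_k)^{2p}=f_k(\sqrt k\,z_k)$ with $f_k(z)=(a_k(\sqrt k\,\theta+z)-\sqrt k\,\theta)^{2p}$, and $\mathbb Ef_k(G)=R_k(\theta)$. For each $M>0$, the functions $\min(f_k,M)$ are uniformly bounded and uniformly Lipschitz, so Lemma 4.2(ii) applies to them.

The remainder $(f_k(z)-M)_+$ is at most $f_k(z)^2/M=\mathcal O((1+z^{4p})/M)$. By (1.1), its contribution to the upper limit of the logarithmic averages is $\mathcal O(1/M)$, and so is its Gaussian expectation. Letting $M\to\infty$, we get

$$\mathcal M_n^{(p)}-\frac{\langle R_k(\theta)\rangle_n}{g_p}\to0\quad\mathbb P_\theta\text{-a.s.}$$

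for every $\theta$. Together with (4.16), this proves Theorem 2.3. $\square$
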